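# The Exact Speedup of Overlapping Local Steps in Strongly Convex Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping communication with computation can halve the duration of a training round, but it also makes every message older. We determine the net gain exactly for linear-span methods on smooth strongly convex problems with condition number $\kappa$. Let a gradient take one unit of time and an exchange take an integer number $c$ of units. As $\kappa\to\infty$, the optimal time to reduce the error by a factor $e$ is asymptotic to $\sqrt{\kappa(1+c^2/3)}$ for $c\le3$ and to $\sqrt\kappa(1+c)/2$ for $c\ge3$. Without overlap, the best contraction factors of a round with one, two, and at least three local steps are
$$1-\frac1{\sqrt\kappa},\qquad \frac{\kappa+1-\sqrt{3\kappa+1}}{\kappa},\qquad \frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Thus three gradient steps are as good as unlimited local computation. In the same limit, the largest speedup from overlap is $4/\sqrt7\approx1.51$. For $c\ge3$, every method that follows the timetable of Overlapping Local Decentralized SGD is slower than the best method that does not overlap at all. The upper and lower bounds also match for every finite $\kappa\ge3$.

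## 1 Introduction

In distributed optimization, $n$ agents cooperate to solve
$$\min_x f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where only agent $i$ can evaluate $\nabla f_i$. Two standard ways to reduce the time spent waiting for messages are to take $\tau$ local steps between exchanges and to keep computing during an exchange.

Zhou and Pu [1] combine the two in Overlapping Local Decentralized SGD (OLDSGD). If an exchange lasts as long as $c$ gradient evaluations, overlap shortens a round from $\tau+c$ to $\max\{\tau,c\}$. Their iteration bound has the same order as that of the blocking method, which suggests a speedup of up to two. They also report that overlap degrades or destabilizes bias-corrected methods, and they leave the design of stable variants open.

Bounds that hold up to constants cannot decide whether a factor of two is real, because stale messages may cost just as much in iterations. We therefore compute the exact optimal rates with and without overlap. We work with strongly convex objectives and exact gradients, where the best centralized rate is known and serves as a benchmark.

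### 1.1 Related work

#### 1.1.1 Overlapping local methods

CoCoD-SGD [2] and Overlap-Local-SGD [3] precede OLDSGD, and LOSCAR-SGD [4] and LACCO [5] follow it. These works analyze particular algorithms. Tyurin [6] obtains optimal non-convex time complexities in a model that allows overlap, up to logarithmic factors.

#### 1.1.2 Optimal rates and local steps

The optimal order of complexity in our setting is well known [7, 8, 9]. Write $Q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Two exact results are closest to ours.

First, with one gradient per exchange, the triple momentum method [10] contracts the distance to the solution by $1-1/\sqrt\kappa$. Drori and Taylor [11] proved that this is optimal.

Second, with unlimited local computation, Peaceman–Rachford splitting contracts by $Q$ per exchange [12, 13]. Splitting Nesterov's quadratic between two groups of agents, as in [7, 8], shows that $Q$ cannot be improved.

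For fixed $c\ge1$ and large $\kappa$, these results place the optimal time per factor $e$ between $\sqrt\kappa(1+c)/2$ and $\sqrt\kappa(1+c)$. This gap is exactly as large as the gain in question. Gradient implementations of splitting [13] and ProxSkip [14] use a number of local steps that grows with $\kappa$. Wang and Wang [15] use performance estimation to show that local steps accelerate a particular method. To our knowledge, the optimal rate was not known for any fixed $\tau\ge2$ or for any overlapped timetable.

Our proofs build on three existing ideas. Inequality (5) is the weighted off-by-one inequality of Lessard, Recht and Packard [16]. Writing such an inequality as a difference of squares, so that delays become harmless, is the wave-variable technique [17], used for distributed optimization in [18]. Building a hard function from the convex hull of prescribed gradients follows [11].

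### 1.2 Main contributions

- **Exact value of local steps.** We find the optimal rate for every predetermined sequence of blocking rounds. For large $\kappa$, a second local step multiplies the progress per round by $\sqrt3$. A third raises the factor to $2$, and further steps add nothing.
- **Exact value of overlap.** We find the optimal rate on the timetable of OLDSGD and the optimal rate over all timetables. Even a delay of one gradient evaluation cannot be fully masked.
- **Optimal algorithms.** The matching methods converge to the exact minimizer without any bound on data heterogeneity. In our setting, they provide the stable, bias-free overlapped methods sought in [1].

## 2 Algorithm design

At step $t=1,2,\dots$, agent $i$ evaluates $\nabla f_i$ at a point $x_i^t$. A *timetable* specifies the latest step $\pi(t)<t$ whose results from other agents may be used to form $x_i^t$. We consider three kinds.

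| Timetable | $\pi(t)$ | Duration |
|---|---|---|
| Blocking, with predetermined round lengths $\tau_1,\tau_2,\dots$ | last step of the previous round | $\tau_m+c$ for round $m$ |
| Round overlap, with round length $\tau$ | last step of the round before the previous one | $\max\{\tau,c\}$ per round |
| Streaming | $t-1-c$ | $1$ per step |

Local SGD is blocking, and OLDSGD uses round overlap. Streaming delivers each result as early as possible, so a lower bound for it applies to every way of organizing the computation (Appendix A).

For $c\ge3$, an optimal streaming method is particularly short.

> **Algorithm 1** (streaming, $c\ge3$). Set $b=1-1/\sqrt\kappa$, $y_i^0=0$, and $m_i^t=0$ for $t\le0$. At step $t$, each agent $i$ does the following.
> 1. Receive $\bar m^{t-c-1}=\frac1n\sum_jm_j^{t-c-1}$ and set $u=Q\,(2\bar m^{t-c-1}-m_i^{t-c-1})$.
> 2. Set $x_i^t=b\,y_i^{t-1}+u$.
> 3. Compute $g_i^t=(\nabla f_i(x_i^t)-\mu x_i^t)/(L-\mu)$.
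> 4. Set $y_i^t=x_i^t-g_i^t$ and start sending $m_i^t=u-2g_i^t$.

Here $L$ and $\mu$ are the smoothness and strong convexity constants. All our methods are assembled from the same three operations, which we now describe.

Rescale the objectives so that $L-\mu=1$. Then $\mu=q:=1/(\kappa-1)$, and $h_i=f_i-\frac q2\|\cdot\|^2$ is convex and $1$-smooth. Let $x^*$ minimize $f$ and put $p_i=\nabla f_i(x^*)$, so that $\sum_ip_i=0$.

A *register* $W$ consists of one vector $W_i$ per agent. Its *target* is a linear form $w=\alpha X+\beta P$ in two formal variables, and its *error* is
$$\frac1n\sum_i\|W_i-\alpha x^*-\beta p_i\|^2 .$$
Write $G=P-qX$, which corresponds to $\nabla h_i(x^*)$, and $\tilde w=\alpha X-\beta P$. The *information* of a list of registers is the sum of the squares of their targets. It is a quadratic form in $(X,P)$.

**Mix.** Replace a list of registers by a list with any targets that have the same information. If the rows of $T$ and $T'$ hold the old and new target coefficients, each agent applies the matrix $T'T^+$ to its vectors, where $T^+$ is the pseudoinverse.

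**Reflect.** Replace $W_i$ by $2\bar W-W_i$, where $\bar W$ is the average over agents. The target $w$ becomes $\tilde w$. This is the only operation that needs communication.

**Step.** Fix weights $1=A_0<A_1<\cdots$, put $r_t=\sqrt{A_{t-1}/A_t}$, and choose $0\le b_t\le r_t^2$. Step $t$ consumes a register $U$ with target
$$u_t=\sqrt{A_t}\,\big((1-b_t)X+b_tG\big)$$
and, starting from $y_i^0=0$, computes
$$x_i^t=b_ty_i^{t-1}+\frac{U_i}{\sqrt{A_t}},\qquad g_i^t=\nabla h_i(x_i^t),\qquad y_i^t=x_i^t-g_i^t,\qquad V_i=U_i-2\sqrt{A_t}\,g_i^t. \tag{1}$$
The new register $V$ has target $v_t=u_t-2\sqrt{A_t}\,G$.

These operations keep the total error bounded, which forces $x_i^t-x^*=O(A_t^{-1/2})$. The design problem is to let $A_t$ grow as fast as possible while every agent can still form the input of its next step.

## 3 Convergence analysis

### 3.1 Assumptions

**Assumption 3.1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex on a real Hilbert space, with $\kappa=L/\mu\ge3$. Gradients are exact.

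**Assumption 3.2.** The number of agents is even. A gradient evaluation takes one unit of time, and an exchange among all agents takes an integer number $c\ge1$ of units. Other operations are free.

**Assumption 3.3.** Methods are linear-span methods:
$$x_i^t\in\operatorname{span}\Big(\{\nabla f_i(x_i^s):s<t\}\cup\{\nabla f_j(x_j^s):s\le\pi(t),\ 1\le j\le n\}\Big).$$
The coefficients may be adaptive or random.

The upper bounds hold in every dimension. As is usual for linear rates, the lower bounds are constructed in $\ell^2$.

| Notation | Meaning |
|---|---|
| $e_t$ | $\big(\frac1n\sum_i\Vert x_i^t-x^*\Vert^2\big)^{1/2}$ |
| $\Delta$ | $\big(\Vert x^*\Vert^2+\frac1{nL^2}\sum_i\Vert\nabla f_i(x^*)\Vert^2\big)^{1/2}$ |
| $k,\ q,\ Q$ | $\sqrt\kappa,\quad 1/(\kappa-1),\quad (k-1)/(k+1)$ |

### 3.2 Optimal rates

The rates are governed by the cubic
$$H(r)=r\big(3-r^2+q(4-r^2)\big)=\frac{r(3\kappa+1-\kappa r^2)}{\kappa-1}.$$
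It increases on $[0,1]$ from $0$ to a value above $2$. Hence, for $d=0,1,2$, the equation
$$\rho^d+\rho^{-d}=H(\rho) \tag{2}$$
has a unique root $\rho_d\in(0,1)$. Direct substitution gives $\rho_0=1-1/k$. For $d=1$, equation (2) reads $\kappa\rho^4-2(\kappa+1)\rho^2+\kappa-1=0$. Define
$$R(1)=\rho_0,\qquad R(2)=\rho_1^2=\frac{\kappa+1-\sqrt{3\kappa+1}}{\kappa},\qquad R(\tau)=Q\quad(\tau\ge3).$$

We say that a timetable has *optimal error* $\varepsilon_t$ if the following hold with positive constants $C_1,C_2$ that depend only on $\kappa$ and $c$:

- Some method satisfies $e_t\le C_2\Delta\varepsilon_t$ for all $t$ on every instance.
- On some instance with $\Delta>0$, every method satisfies $e_t\ge C_1\Delta\varepsilon_t$ for all $t$.

**Theorem 3.4 (blocking).** Under Assumptions 3.1–3.3, the blocking timetable with round lengths $\tau_1,\tau_2,\dots$ has optimal error $\prod_{m=1}^MR(\tau_m)$ at the steps of round $M+1$. The optimal method averages one vector per round.

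**Theorem 3.5 (overlap).** Under Assumptions 3.1–3.3:

(a) Round overlap with round length $\tau$ has optimal error $R(2\tau)^{M/2}$ at the steps of round $M+1$.

(b) Streaming has optimal error $\rho_c^{\,t}$ for $c\in\{1,2\}$ and $Q^{t/(c+1)}$ for $c\ge3$.

The *time constant* of a family of timetables is the least long-run time per factor $e$ of error reduction that a method can guarantee on one of them.

**Corollary 3.6.** Fix $c$ and let $\kappa\to\infty$. After division by $\sqrt\kappa$, the time constants of blocking, of round overlap, and of all timetables converge to
$$T_{\rm block}=\min\Big\{1+c,\ \frac{2+c}{\sqrt3},\ \frac{3+c}2\Big\},$$
$$T_{\rm round}=\begin{cases}2/\sqrt3,&c=1,\\ c,&c\ge2,\end{cases}\qquad\qquad
T_{\rm all}=\begin{cases}\sqrt{1+c^2/3},&c\le3,\\ (1+c)/2,&c\ge3.\end{cases}$$
Consequently $T_{\rm block}/T_{\rm all}\le4/\sqrt7$, with equality at $c=2$. Moreover, $T_{\rm round}>T_{\rm block}$ for all $c\ge3$.

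**Remark 3.7.** The value $R(1)$ and the inequality $R(\tau)\ge Q$ are the known results of Section 1.1.2. Our proofs include them so that rounds of different lengths can be combined.

## 4 Runtime comparison

The table evaluates Corollary 3.6. The delays $c=1$ and $c=5$ are those simulated in [1].

| Time constant divided by $\sqrt\kappa$ | $c=1$ | $c=2$ | $c=3$ | $c=5$ | large $c$ |
|---|---|---|---|---|---|
| Triple momentum, blocking | 2 | 3 | 4 | 6 | $c+1$ |
| Best blocking method | 1.73 | 2.31 | 2.89 | 4 | $(c+3)/2$ |
| Best method with round overlap | 1.15 | 2 | 3 | 5 | $c$ |
| Best method overall | 1.15 | 1.53 | 2 | 3 | $(c+1)/2$ |
| Speedup $T_{\rm block}/T_{\rm all}$ | $3/2$ | $4/\sqrt7$ | 1.44 | $4/3$ | $(c+3)/(c+1)$ |

At $c=1$, the timetable of OLDSGD with $\tau=1$ is optimal. It is still about 15% slower than instantaneous communication, whose normalized time constant is $1$.

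For large $c$, round overlap loses a factor approaching two against blocking. A message arrives just as the next one leaves, so any gradient computed in response waits a full round before it is sent.

Our overlapped methods treat $c$ as a latency, since they can have several vectors in transit. In [1], $c$ is the time needed to transmit one model. The lower bounds remain valid in that stricter model, and so do the blocking upper bounds, which send one vector per round. Both inequalities at the end of Corollary 3.6 therefore hold there too.

## 5 Conclusion

On ill-conditioned strongly convex problems, overlap improves on the best blocking method by at most $4/\sqrt7$. When communication is slow, three well-designed local steps already deliver almost all of the possible gain over triple momentum.

The lower bounds hold on every graph whose links have delay $c$, because removing links only removes information. The upper bounds need a global average in time $c$, so the exact constants for sparse graphs are not determined here. Our results also do not cover the non-convex stochastic setting of [1], where extra gradient evaluations have the additional benefit of reducing noise.

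## References

[1] Y. Zhou and S. Pu. Accelerating decentralized optimization via overlapping local steps. arXiv:2601.01493, 2026.

[2] S. Shen, L. Xu, J. Liu, X. Liang, and Y. Cheng. Faster distributed deep net training: computation and communication decoupled stochastic gradient descent. IJCAI, 2019.

[3] J. Wang, H. Liang, and G. Joshi. Overlap Local-SGD: an algorithmic approach to hide communication delays in distributed SGD. ICASSP, 2020.

[4] Y. Maziane, A. Mahran, A. Maranjyan, and P. Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. arXiv:2605.20866, 2026.

[5] D. Kopyshevskiy, B. Thérien, N. Pinto, and E. Oyallon. LACCO: local accumulation with computation–communication overlap. arXiv:2611.17991, 2026.

[6] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

[7] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

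[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[9] D. Kovalev, A. Salim, and P. Richtárik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. NeurIPS, 2020.

[10] B. Van Scoy, R. Freeman, and K. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Systems Letters, 2018.

[11] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. Journal of Complexity, 2022.

[12] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Transactions on Automatic Control, 2017.

[13] R. Pathak and M. Wainwright. FedSplit: an algorithmic framework for fast federated optimization. NeurIPS, 2020.

[14] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.

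[15] Z. Wang and Y. Wang. Local updates in distributed optimization: provable acceleration and topology effects. arXiv:2601.03442, 2026.

[16] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM Journal on Optimization, 2016.

[17] G. Niemeyer and J.-J. Slotine. Stable adaptive teleoperation. IEEE Journal of Oceanic Engineering, 1991.

[18] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li. Passivity-based distributed optimization with communication delays using PI consensus algorithm. IEEE Transactions on Automatic Control, 2018.

[19] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

## Appendix A. Runtime analysis

**Streaming dominates every timetable.** In an arbitrary execution, give index $t$ to each gradient evaluation that starts at a time in $[t-1,t)$. Such an evaluation can use the agent's own results of index at most $t-1$, and other agents' results of index at most $t-1-c$. This is the streaming constraint. The lower bounds in Appendix C only track subspaces, so they also hold if an agent makes several evaluations with the same index.

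**Proof of Corollary 3.6.** Equation (2) can be written as
$$\kappa\Big[(\rho^{d/2}-\rho^{-d/2})^2+(1-\rho)^2(2+\rho)\Big]=\rho^d+\rho^{-d}+\rho .$$
Since $\rho_d\ge\rho_0\to1$, this gives $\kappa(d^2+3)\log^2\rho_d\to3$. Therefore
$$\sqrt\kappa\,\log(1/\rho_d)\to(1+d^2/3)^{-1/2}.$$
Also $\sqrt\kappa\log(1/Q)\to2$. Hence $\sqrt\kappa\log(1/R(\tau))$ tends to $1$, $\sqrt3$ and $2$ for $\tau=1$, $\tau=2$ and $\tau\ge3$ respectively.

By Theorem 3.4, the blocking time constant is $\min_\tau(\tau+c)/\log(1/R(\tau))$. Mixing round lengths cannot improve it, because a ratio of sums is at least the smallest individual ratio. By Theorem 3.5(a), the time constant of round overlap is $\min_\tau2\max\{\tau,c\}/\log(1/R(2\tau))$. Theorem 3.5(b) gives the time constant over all timetables. The three formulas follow.

The ratio $T_{\rm block}/T_{\rm all}$ equals $3/2$ at $c=1$ and $4/\sqrt7$ at $c=2$. For $c\ge3$, it is at most $(3+c)/(1+c)\le3/2$. Finally, $c>(2+c)/\sqrt3$ for $c\ge3$. ∎

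## Appendix B. Convergence of the optimal methods

### B.1 Notation

We keep the normalization $L-\mu=1$. Put $g_i^*=\nabla h_i(x^*)$ and $y_i^*=x^*-g_i^*$. A hat denotes deviation from the starred value or, for a register, from its target evaluated at $(x^*,p_i)$. Norms of families indexed by agents are root mean squares. Registers in transit are counted among the current registers.

We use one standard fact [19, Theorem 2.1.5]. A convex $1$-smooth function $h$ satisfies
$$h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac12\|\nabla h(x')-\nabla h(x)\|^2. \tag{3}$$

### B.2 Convergence analysis

**Lemma B.1 (bounded error).** Suppose a method starts with finitely many zero registers, uses only Mix, Reflect and Step, and has $r_t\le\bar r<1$ for all $t$. Then $e_t\le C\Delta/\sqrt{A_t}$, where $C$ depends only on $\kappa$, $\bar r$, $A_1$ and the initial targets.

*Proof.* In a Mix, $T'^\top T'=T^\top T$. Hence $T'T^+$ has norm at most one and maps $T$ to $T'$, so the total error does not increase. A Reflect sends $\hat W_i$ to $\frac2n\sum_j\hat W_j-\hat W_i$, because $\sum_ip_i=0$. This map is an isometry.

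For a Step, fix an agent and drop its index. Let
$$D_t=h(x^t)-h(x^*)-\langle g^*,\hat x^t\rangle-\tfrac12\|\hat g^t\|^2 .$$
Inequality (3) gives $D_t\ge0$. Applied with $x=x^t$ and $x'\in\{x^{t-1},x^*\}$, it also gives, for $t\ge2$,
$$D_{t-1}\ge D_t+\langle\hat g^t,\hat y^{t-1}-\hat y^t\rangle,\qquad 0\ge D_t-\langle\hat g^t,\hat y^t\rangle. \tag{4}$$
Adding these with weights $b_t$ and $1-b_t$ yields
$$D_t-b_tD_{t-1}\le\langle\hat g^t,\hat y^t-b_t\hat y^{t-1}\rangle. \tag{5}$$
By (1), $\hat U=\sqrt{A_t}(\hat x^t-b_t\hat y^{t-1})$ and $\hat V=\hat U-2\sqrt{A_t}\,\hat g^t$. Since $b_tA_t\le A_{t-1}$,
$$\|\hat V\|^2-\|\hat U\|^2=-4A_t\langle\hat g^t,\hat y^t-b_t\hat y^{t-1}\rangle\le4A_{t-1}D_{t-1}-4A_tD_t .$$

Thus, after step 1, the total register error plus the average of $4A_tD_t$ over agents never increases. Immediately after step 1 it is $O(\Delta^2)$, because $x_i^1=0$. So $\|\hat U\|$, $\|\hat V\|$ and $\sqrt{A_t}\|\hat g^t\|$ are $O(\Delta)$ at every step.

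Finally, $\sqrt{A_t}\,\hat x^t=\hat U+b_t\sqrt{A_t}(\hat x^{t-1}-\hat g^{t-1})$ and $b_t\sqrt{A_t}\le\bar r\sqrt{A_{t-1}}$. Hence
$$\sqrt{A_t}\,e_t\le\bar r\sqrt{A_{t-1}}\,e_{t-1}+O(\Delta),$$
and the claim follows. ∎

It remains to supply the input of each step. Define
$$F(A,\Lambda)=4A(G^2-GX)+4\Lambda XP .$$

**Lemma B.2 (one step).** Let $b_t=r_t^2$ and $\Lambda=s\sqrt{A_{t-1}A_t}$. Then
$$F(A_{t-1},\Lambda)-u_t^2=F(A_t,\Lambda)-v_t^2=A_t\,\varphi(r_t,s), \tag{6}$$
where $\varphi(r,s)=\varphi(r,0)+4rsXP$ is a quadratic form depending only on $r,s,q$. For $s>0$, it is positive semidefinite if $s+1/s\le H(r)$. If equality holds, it is the square of a linear form.

*Proof.* The first equality follows from $v_t^2-u_t^2=4(A_t-A_{t-1})(G^2-GX)$. Expanding with $P=G+qX$ gives
$$\varphi(r,s)=r^2(4-r^2)\,G^2+\big(4rs-2r^2(3-r^2)\big)GX+\big(4qrs-(1-r^2)^2\big)X^2 .$$
The coefficient of $G^2$ is positive. By the identity $r^2(3-r^2)^2+(4-r^2)(1-r^2)^2=4$, the discriminant equals $16r^2\big(s^2-H(r)s+1\big)$. ∎

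**Lemma B.3 (one exchange).**

(i) If $w,w'$ are linear forms and $w'^2-w^2$ is a nonzero multiple of $XP$, then $w'^2=\tilde w^2$.

(ii) Let $F,F'$ be positive semidefinite forms that differ by a nonzero multiple of $XP$. A list with information $F$ can be turned into one with information $F'$ by a Mix and a single Reflect.

*Proof.* (i) The coefficients of $w$ and $w'$ agree up to sign, and their products differ.

(ii) Two positive semidefinite forms can be diagonalized simultaneously. Write $F=a_1\ell_1^2+a_2\ell_2^2$ and $F'=a_1'\ell_1^2+a_2'\ell_2^2$. Their difference is indefinite, so we may assume $a_1'>a_1$ and $a_2'<a_2$. Put $w=\sqrt{a_2-a_2'}\,\ell_2$ and $w'=\sqrt{a_1'-a_1}\,\ell_1$. Then
$$F-w^2=F'-w'^2=a_1\ell_1^2+a_2'\ell_2^2$$
is a sum of squares. A Mix can therefore split off a register with target $w$. By (i), reflecting it produces information $F'$. ∎

**Upper bound in Theorem 3.4.** Use at most three steps of each round, and repeat the last query in any remaining steps. So assume $\tau\le3$ and number the steps within the round. Take $b_j=r_j^2$, with
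$$(r_1)=(\rho_0),\qquad (r_1,r_2)=(\rho_1,\rho_1),\qquad (r_1,r_2,r_3)=\Big(\sqrt{\tfrac{k-1}k},\ \tfrac k{k+1},\ \sqrt{\tfrac{k-1}k}\Big)$$
for $\tau=1,2,3$ respectively. In each case the product of the $r_j$ is $R(\tau)$.

If the round starts with weight $A$, set $\Lambda=A/R(\tau)$. At its $j$th step, the parameter of Lemma B.2 is
$$s_j=\frac{r_1\cdots r_{j-1}}{r_{j+1}\cdots r_\tau}.$$
We check that $s_j+1/s_j\le H(r_j)$. For $\tau=1,2$, this is (2). For $\tau=3$, the middle step has $s_2=1$ and $H(r_2)\ge H(\rho_0)=2$. The two outer steps satisfy
$$s_j+\frac1{s_j}=r_1\Big(\frac k{k+1}+\frac{k+1}{k-1}\Big)=r_1\,\frac{2k^2+k+1}{k^2-1}=H(r_1).$$

In particular $F(A,\Lambda)$ is positive semidefinite, so the first round can start from zero registers with this information. By (6), before each step a Mix can split off the required input. After the step the information is $F(A_t,\Lambda)$. No communication is needed within the round.

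The round ends with information $F(A',\Lambda)$, where $A'=A/R(\tau)^2$. The next round requires $F(A',\Lambda')$ for some $\Lambda'>\Lambda$. Both forms are positive semidefinite, so Lemma B.3 converts one into the other by averaging a single vector. Lemma B.1 completes the proof. ∎

**Upper bound in Theorem 3.5(b), $c\in\{1,2\}$.** Let $\rho=\rho_c$, $A_t=\rho^{-2t}$ and $b_t=\rho^2$. By (2) and Lemmas B.2 and B.3(i), there is a linear form $w$ with
$$\varphi(\rho,\rho^c)=w^2,\qquad\varphi(\rho,\rho^{-c})=\tilde w^2 .$$
Since $\varphi$ is affine in $s$, we have $\varphi(\rho,0)=(w^2-\rho^{2c}\tilde w^2)/(1-\rho^{2c})$. Equation (6) with $\Lambda=0$ gives $v_t^2-u_{t+1}^2=(A_{t+1}-A_t)\varphi(\rho,0)$. For all integers $t$, define
$$w_t=\Big(\frac{A_{t+1}-A_t}{1-\rho^{2c}}\Big)^{1/2}w .$$
Then
$$v_t^2+\tilde w_{t-c}^{\,2}=u_{t+1}^2+w_t^2 .$$

Start with zero registers whose targets are $u_1,w_{1-c},\dots,w_0$. After step $t$, reflect the register with target $w_{t-c}$. Mix it with the output of step $t$ to obtain targets $u_{t+1}$ and $w_t$, and start sending the latter. The reflected register depends only on steps up to $t-c=\pi(t+1)$, so the timetable is respected. Lemma B.1 applies. ∎

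**Upper bound in Theorem 3.5(b), $c\ge3$.** Let $\rho=Q^{1/(c+1)}$, $A_t=\rho^{-2t}$ and $b_t=b=1-1/k$. Since $b^2\le Q$, we have $b\le\sqrt Q\le\rho^2$, as Step requires. The targets are
$$u_t=\sqrt{A_t}\Big(\frac X{k+1}+\frac{k-1}kP\Big),\qquad v_t=\sqrt{A_t}\Big(\frac X{k-1}-\frac{k+1}kP\Big).$$
Thus $\tilde v_t=u_t/Q=u_{t+c+1}$. The reflected output of step $t$ can serve as the input of step $t+c+1$, with the first $c+1$ inputs set to zero. Dividing the registers of step $t$ by $\sqrt{A_t}$ gives Algorithm 1, and Lemma B.1 applies. ∎

**Upper bound in Theorem 3.5(a).** For $\tau=1$, we have $\pi(t)=t-2$. The streaming method for delay $1$ then contracts by $\rho_1=\sqrt{R(2)}$ per round.

For $\tau\ge2$, use two steps of each round. Counting only these steps, $\pi(t)\ge t-4$. The streaming method for delay $3$ then contracts by $Q^{2/4}=\sqrt{R(2\tau)}$ per round. ∎

## Appendix C. Lower bounds

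### C.1 Functions that reveal one block per step

**Lemma C.1.** Let $\ell^2=S_1\oplus E_1\oplus E_2\oplus\cdots$ be an orthogonal decomposition, in which zero summands are allowed, and put $S_{t+1}=S_t\oplus E_t$. Let $\gamma,z\in\ell^2$ have components $\gamma_t,z_t$ in $E_t$, and let $o_t\in E_t$ tend to zero. Define
$$I_t=\langle o_t,z_t\rangle,\qquad O_t=\langle o_t-\gamma_t,z_t-o_t\rangle,\qquad\delta_t=\langle o_t-\gamma_t,o_t\rangle .$$
Suppose that $O_t=I_{t+1}$ and $\delta_t\ge0$ for all $t$. Then there is a convex $1$-smooth function $h$ such that $\nabla h(\gamma-z)=\gamma$ and $\nabla h(S_t)\subseteq S_{t+1}$ for all $t$.

*Proof.* Let $a_t=\operatorname{Proj}_{S_t}\gamma+o_t\in S_{t+1}$, and let $K$ be the closed convex hull of these vectors. Define
$$h(x)=\max_{a\in K}\Big\{\langle a,x+z\rangle-\tfrac12\|a\|^2\Big\}.$$
This function is convex, and $\nabla h(x)=\operatorname{Proj}_K(x+z)$ is $1$-Lipschitz. Since $a_t\to\gamma$, we have $\gamma\in K$, and so $\nabla h(\gamma-z)=\gamma$.

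From $a_t-a_{t+1}=o_t-\gamma_t-o_{t+1}$ we obtain
$$\langle a_t-a_{t+1},z\rangle=O_t+\delta_t-I_{t+1}=\delta_t .$$

Fix $x\in S_t$, and let $\zeta$ be the projection of $x+z$ onto $\operatorname{conv}\{a_1,\dots,a_t\}$. Then $\zeta\in S_t+\lambda o_t$ for some $\lambda\in[0,1]$. For $j>t$, the vector $a_j-a_t$ is orthogonal to $S_t$, and its component in $E_t$ is $\gamma_t-o_t$. Therefore
$$\langle a_j-a_t,\ x+z-\zeta\rangle=-\sum_{l=t}^{j-1}\delta_l+\lambda\delta_t\le0 .$$

By the choice of $\zeta$, the inequality $\langle a_j-\zeta,x+z-\zeta\rangle\le0$ holds for $j\le t$. Adding the case $j=t$ to the last display extends it to all $j$. Hence $\zeta$ is also the projection onto $K$, and $\nabla h(x)=\zeta\in S_{t+1}$. ∎

### C.2 Instances with two types of agents

Divide the agents equally into two types. In this appendix $i\in\{1,2\}$ denotes a type and $i'$ the other type. We specify an instance by the following data:

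- a square-summable family of *scales* $\theta>0$, one for each basis vector;
- for each basis vector and each type, a *label* $(\gamma,o)\in\mathbb R^2$ from a finite set, with $o(o-\gamma)\ge0$, such that the two values of $\gamma$ sum to $2q$;
- for each type, an assignment of the basis vectors to $S_{i,1},E_{i,1},E_{i,2},\dots$.

Let $x^*$ have coordinates $-\theta$. For each type, let the vectors $\gamma,z,o_t$ of Lemma C.1 have coordinates $\theta\gamma$, $\theta(1+\gamma)$ and $\theta o$. Then $\gamma-z=x^*$ and $\delta_t\ge0$. A basis vector in $E_{i,t}$ contributes $\theta^2\,\mathrm{In}$ to $I_t$ and $\theta^2\,\mathrm{Out}$ to $O_t$, where
$$\mathrm{In}=o(1+\gamma),\qquad\mathrm{Out}=(o-\gamma)(1+\gamma-o).$$

Suppose that, for both types,
$$O_t=I_{t+1}\ \text{ for all }t,\qquad S_{i',s+1}\subseteq S_{i,t}\ \text{ whenever }1\le s\le\pi(t). \tag{7}$$
Take $h_i$ from Lemma C.1 and set $f_i=h_i+\frac q2\|\cdot\|^2$. These functions satisfy Assumption 3.1. The average of the $\nabla h_i(x^*)$ is $-qx^*$, so $x^*$ minimizes $f$. Also $\Delta=O(\|x^*\|)$.

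By induction on $t$, Assumption 3.3 and (7) imply that every query of a type-$i$ agent at step $t$ lies in $S_{i,t}$. Its distance from $x^*$ is thus at least the scale of any basis vector outside $S_{i,t}$.

The following labels make (7) hold.

**Lemma C.2.** Let $d\in\{0,1,2\}$ and $\rho=\rho_d$. For $s\in\{\rho^d,\rho^{-d}\}$, define the label $[s]$ by
$$\gamma(s)=\frac{2s-\rho(3-\rho^2)}{\rho(4-\rho^2)},\qquad o(s)=\frac{(2-\rho^2)s-\rho}{\rho(4-\rho^2)} .$$
Then $\gamma(s)+\gamma(1/s)=2q$, $\ o(s)(o(s)-\gamma(s))>0$, $\ \mathrm{In}[s]>0$, and
$$\mathrm{Out}[s]=\rho^2s^2\,\mathrm{In}[1/s]. \tag{8}$$

*Proof.* The first claim is equation (2). With $N=\rho(4-\rho^2)$, we have
$$N(1+\gamma)=2s+\rho,\qquad N(o-\gamma)=\rho(2-\rho^2-\rho s),\qquad N(1+\gamma-o)=\rho(2+\rho s).$$
Both sides of (8) therefore equal $\rho^2(2-\rho^2-\rho s)(2+\rho s)/N^2$.

The positivity claims follow once we show $(2-\rho^2)\rho^d>\rho$. This is clear for $d\le1$. For $d=2$, it is equivalent to $(1-\rho)(\rho^2+\rho-1)>0$, which holds if $\rho\ge5/8$. Since $q\le1/2$,
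$$H(5/8)<2.8<(5/8)^2+(8/5)^2,$$
and hence $\rho_2>5/8$. ∎

### C.3 Proofs of the lower bounds

**Lower bound in Theorem 3.4.** Give round $m$ two basis vectors $\mathbf e_{1,m},\mathbf e_{2,m}$ with a common scale $\theta_m$. Set $S_{i,1}=\{0\}$. For type $i$, define the blocks of round $m$ as follows.

- **Case $\tau_m=1$.** The only block contains both vectors, each with label $[1]$ for $d=0$. By (8), its $O$ equals $\rho_0^2$ times its $I$.
- **Case $\tau_m=2$.** Use $d=1$. The first block is spanned by $\mathbf e_{i,m}$, with label $[1/\rho_1]$. The second is spanned by $\mathbf e_{i',m}$, with label $[\rho_1]$. By (8),
$$\mathrm{Out}[1/\rho_1]=\mathrm{In}[\rho_1],\qquad\mathrm{Out}[\rho_1]=\rho_1^4\,\mathrm{In}[1/\rho_1].$$
- **Case $\tau_m\ge3$.** The first block is spanned by $\mathbf e_{i,m}$, with $\gamma=o=1/(k-1)$. It has $\mathrm{In}=k/(k-1)^2$ and $\mathrm{Out}=0$. The intermediate blocks are zero. The last block is spanned by $\mathbf e_{i',m}$, with $\gamma=-1/(k+1)$ and $o=0$. It has $\mathrm{In}=0$ and $\mathrm{Out}=k/(k+1)^2$. Both labels satisfy $o(o-\gamma)=0$, and the two values of $\gamma$ sum to $2q$.

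In each case, $O_t=I_{t+1}$ holds within the round. The first $I$ of the round is positive, and the last $O$ equals $R(\tau_m)^2$ times that value. Choose $\theta_m$ so that the first $I$ of round $m$ equals $\prod_{j<m}R(\tau_j)^2$. Then $O_t=I_{t+1}$ also holds between rounds. Moreover, $\theta_m$ equals $\prod_{j<m}R(\tau_j)$ up to factors depending only on $\kappa$, so $\|x^*\|$ is bounded in terms of $\kappa$.

At the end of each round the two types have the same subspace, so (7) holds. At every step $t$ of round $M+1$, the vector $\mathbf e_{i',M+1}$ lies outside $S_{i,t}$. Hence
$$e_t\ge\theta_{M+1}\ge C_1\Delta\prod_{m\le M}R(\tau_m).\qquad∎$$

**Lower bound in Theorem 3.5.** Increasing $\pi$ only enlarges the class of methods. Blocking with constant round length $\ell$ has $\pi(t)=\ell\lfloor(t-1)/\ell\rfloor$.

For $\ell=2\tau$, this is at least $\tau\lfloor(t-1)/\tau\rfloor-\tau$, the value for round overlap. Part (a) therefore follows from Theorem 3.4.

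For $\ell=c+1$, it is at least $t-1-c$. Theorem 3.4 then bounds the streaming error below by a constant multiple of $\Delta\,R(c+1)^{t/(c+1)}$. This proves part (b) for $c=1$ and for $c\ge3$.

It remains to treat $c=2$. Let $\rho=\rho_2$, and use basis vectors $\mathbf e_{i,t}$ for $t\ge-1$, with scales $\rho^t$. Type $i$ gives label $[\rho^{-2}]$ to the vectors $\mathbf e_{i,t}$ and label $[\rho^2]$ to the vectors $\mathbf e_{i',t}$. Set
$$S_{i,1}=\operatorname{span}\{\mathbf e_{i,-1},\mathbf e_{i,0}\},\qquad E_{i,t}=\operatorname{span}\{\mathbf e_{i,t},\mathbf e_{i',t-2}\}.$$
By (8),
$$O_t=\rho^{2t}\,\mathrm{Out}[\rho^{-2}]+\rho^{2t-4}\,\mathrm{Out}[\rho^2]=\rho^{2t-2}\,\mathrm{In}[\rho^2]+\rho^{2t+2}\,\mathrm{In}[\rho^{-2}]=I_{t+1}.$$

The space $S_{i,t}$ is spanned by the $\mathbf e_{i,l}$ with $l\le t-1$ and the $\mathbf e_{i',l}$ with $l\le t-3$. It contains $S_{i',s+1}$ whenever $1\le s\le t-3$, so (7) holds. Since $\mathbf e_{i,t}$ lies outside $S_{i,t}$, we conclude that $e_t\ge\rho_2^{\,t}\ge C_1\Delta\,\rho_2^{\,t}$. ∎
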